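# Exact conditions for radial-basis function networks with individual spreads to be universal interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a Radial Basis Function (RBF) network with one center at each sample fits all data exactly, whatever spread is given to each hidden node. For continuous radial activations on $R^n$, $n\ge2$, and data sets of at least two samples, this happens if and only if the activation is $cr^\beta$ with $c\neq0$ and $0<\beta<2$. Thus integrability, which is unnecessary for universal approximation, is incompatible with this form of universal interpolation. We also give the complete classification for networks with a polynomial part. Both results follow from a rigidity theorem: for $n\ge2$, two continuous radial functions can be mixed freely in an interpolation problem only if they are linearly dependent or, when there is a polynomial part, differ by a term that it absorbs. The rigidity theorem holds in every ball and for every ridge parameter.

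*Keywords:* Universal interpolation; Radial-basis function networks; Variable shape parameters

## 1. Introduction

An RBF network with $N$ hidden nodes computes
$$\sum_{j=1}^N c_j\,\phi\!\left(\frac{\|x-\theta_j\|}{b_j}\right),$$
where $\|\cdot\|$ is the Euclidean norm and each node has its own center $\theta_j\in R^n$ and spread $b_j>0$. Park and Sandberg (1991) proved universal approximation for a class of integrable activations, and Liao, Fang and Nuttle (2003) removed the integrability requirement. For a continuous radial activation, all that remains is that $\phi$ should not be an even polynomial. (Non-radial activations need more than being non-polynomial, as $e^{x_1}$ shows; see Pinkus, 1996.)

The experiments of Liao et al. concern a different property. Nodes are added until there is one for each sample, and in their orthogonal least squares runs the centers are the samples themselves. The error falls to zero for $e^{-r}$ and for the non-integrable $e^{r}$. For the general network, an exact fit of arbitrary targets at this last step means that the matrix
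$$\big[\phi(\|x_i-x_j\|/b_j)\big]_{i,j=1}^N \tag{1}$$
is nonsingular. We ask which activations guarantee this.

For a common spread, Schoenberg (1937) and Micchelli (1986) gave sufficient conditions that cover Gaussians, multiquadrics and $e^{-r}$. Individual spreads are widely used (Moody & Darken, 1989; Kansa & Carlson, 1992; Fornberg & Zuev, 2007), but they destroy the symmetry of (1), and the classical guarantee is lost. The closest earlier work is that of Bozzini, Lenarduzzi, Rossini and Schaback (2004). They obtained sufficient conditions by a perturbation argument, in which the permitted variation depends on the sample set. Bozzini et al. (2015) restored symmetry by changing the model, and Kuruc et al. (2026) analyzed one data-dependent choice of spreads. For the related matrices of unsymmetric collocation, Hon and Schaback (2001) found singular examples numerically. To our knowledge, the activations that keep the guarantee have not been identified.

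We identify them for continuous $\phi$ and $n\ge2$.

- Two different spreads, however close, already produce singular matrices if $\phi$ is bounded, or integrable, or satisfies $\phi(0)\ne0$ (Corollary 1).
- For the usual analytic activations, singular sample sets persist under ridge regularization and can be arbitrarily dense (Theorem 2).
- If the permitted spreads do not lie in a geometric progression, then (1) is nonsingular for all sets of $N\ge2$ samples exactly when $\phi=cr^\beta$, $c\ne0$, $0<\beta<2$. With a polynomial part, only certain suitably normalized polyharmonic-type splines qualify (Theorem 3).

These follow from the rigidity theorem (Theorem 1) and its proof. The starting point is the idea of Mairhuber (1956) and Curtis (1959) of exchanging two points. Exchanging two nearby nodes works for smooth bell-shaped activations, but a cusp at the origin defeats it. We instead pass two rings of nodes through each other. Averaging over a ring removes the cusp of every continuous activation, to exactly the order needed. Symmetric point sets were used by Baxter (1991) to produce singular $p$-norm distance matrices.

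Section 2 fixes the notation. Section 3 contains the theorems and proofs. Section 4 gives examples, some of which show that the hypotheses are needed, and Section 5 concludes.

## 2. Basic definitions and notations

Unless stated otherwise, $n\ge2$ and $\Omega=\{x\in R^n:\|x\|<\varrho\}$ with $0<\varrho\le\infty$. A *profile* is a continuous real function on $[0,2\varrho)$. For an integer $m\ge0$, $\Pi_m$ denotes the polynomials on $R^n$ of degree less than $m$, and $E_m$ the even polynomials in one variable of degree less than $m$. Both spaces are $\{0\}$ when $m=0$. The case $m=1$ corresponds to an output bias.

A *design* is a set $X=\{x_1,\dots,x_N\}\subset\Omega$ of distinct nodes, with a profile $\phi_j$ attached to each node. Given a ridge parameter $\lambda\in R$, put
$$A=\big[\phi_j(\|x_i-x_j\|)\big]+\lambda I,\qquad V_X=\Big\{c\in R^N:\sum_jc_jp(x_j)=0\ \text{ for all }p\in\Pi_m\Big\}.$$
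The fitting problem is to find $c\in V_X$ and $p\in\Pi_m$ with $Ac+p|_X=y$. For $\lambda=0$ this is interpolation with the usual side conditions. By a dimension count, it is solvable for every $y\in R^N$ unless
$$Ac\in\Pi_m|_X\quad\text{for some nonzero }c\in V_X .$$
In that case the design is *singular*. For $m=0$ this means $\det A=0$.

The set $X$ is *unisolvent* if no nonzero $p\in\Pi_m$ vanishes on it. If such a $p$ exists, adding a node where $p\ne0$ leaves $V_X$ unchanged, up to extension by zero, and does not affect singularity. Hence every design can be *completed* to a unisolvent one. Our results are therefore the same if only unisolvent sets are admitted.

Two profiles $f,g$ are *compatible*, for given $\Omega,m,\lambda$, if there is an $N_0$ such that no design with $N\ge N_0$ nodes and all $\phi_j\in\{f,g\}$ is singular.

For a profile $f$, an integer $k\ge0$ and $r,s\in(0,\varrho)$, define
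$$F_k(r,s)=\frac1\pi\int_0^\pi f(|r-se^{it}|)\cos kt\,dt,\qquad f_k(r)=F_k(r,r).$$
The function $F_k$ is continuous and symmetric, and $f_k$ is bounded near $0$. We use the same notation for other profiles.

A function *keeps its sign* if it is everywhere $\ge0$ or everywhere $\le0$. On a connected set, a pointwise limit of continuous functions without zeros keeps its sign.

We use two classical facts (Schoenberg, 1937; Micchelli, 1986; see also Wendland, 2005, Chapter 8).

**(F1)** Let $\psi\ge0$ be continuous on $[0,\infty)$, and let $\psi(\sqrt t)$ have a non-constant completely monotone derivative on $(0,\infty)$. Then $[\psi(\|x_i-x_j\|)]$ is nonsingular for $N\ge2$ distinct points. This applies to $r^\beta$, $0<\beta<2$.

**(F2)** Let $0<\beta<2m$. Put $\psi=r^\beta\log r$ if $\beta$ is an even integer, and $\psi=r^\beta$ otherwise. Then the form $\sum c_ic_j\psi(\|x_i-x_j\|)$ is definite on $V_X$.

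## 3. Main results

We begin with an elementary special case that shows the mechanism.

**Proposition 1.** *Let $f\ne g$ be even differentiable functions on $R^n$ with $f(0)=g(0)=1$. Then there are three distinct points and $\sigma_j\in\{f,g\}$ such that $\det[\sigma_j(x_i-x_j)]=0$.*

**Proof.** Choose $z$ with $\nabla(f-g)^2(z)\neq0$. Then $f(z)\ne g(z)$, and $\nabla\sigma(z)\ne0$ for some $\sigma\in\{f,g\}$. Attach $\sigma,f,g$ to the points $z,0,y$. Subtracting the second row from the third and using $\nabla f(0)=\nabla g(0)=0$, we find that the determinant is
$$(g(z)-f(z))\,y\cdot\nabla\sigma(z)+o(\|y\|).$$
It takes both signs on a small sphere about $0$, and so it vanishes somewhere on that sphere. □

For $e^{-r}$ the neglected terms are as large as the main term, and for rougher activations they are larger. The next lemma supplies a substitute for differentiability.

**Lemma 1.** *For every profile $f$ and every $k\ge0$,*
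$$F_k(r,s)=f_k\!\left(\tfrac{r+s}2\right)+o(|r-s|)\qquad\text{as } |r-s|\to0,$$
*uniformly for $r,s$ in compact subsets of $(0,\varrho)$.*

**Proof.** Put $\delta=|r-s|$ and $\Delta=r+s$. The distance $\tau=|r-se^{it}|$ satisfies
$$\tau^2=\delta^2\cos^2(t/2)+\Delta^2\sin^2(t/2). \tag{2}$$
Taking $\tau$ as the variable of integration gives
$$F_k(r,s)=\int_\delta^\Delta f(\tau)\,C_k(z_\delta(\tau))\,\mu_\delta(\tau)\,d\tau,$$
where $C_k$ is the Chebyshev polynomial and
$$z_\delta(\tau)=\frac{2(\Delta^2-\tau^2)}{\Delta^2-\delta^2}-1,\qquad \mu_\delta(\tau)=\frac{2\tau}{\pi\sqrt{(\tau^2-\delta^2)(\Delta^2-\tau^2)}}.$$
Replacing $\delta$ by $0$ with $\Delta$ fixed gives $f_k(\Delta/2)$.

Extend $\mu_\delta$ by zero to $(0,\delta)$. Both $\mu_\delta$ and $\mu_0$ are probability densities, and $\mu_\delta\ge\mu_0$ on $(\delta,\Delta)$. Therefore
$$\|\mu_\delta-\mu_0\|_{L^1}=2\int_0^\delta\mu_0=\frac4\pi\arcsin\frac\delta\Delta\le\frac{2\delta}\Delta .$$
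Also $|z_\delta-z_0|\le2\delta^2/\Delta^2$ on $(\delta,\Delta)$, while $|C_k|\le1$ and $|C_k'|\le k^2$ on $[-1,1]$. Hence
$$|F_k(r,s)-f_k(\Delta/2)|\le 2(1+k^2)\,\frac\delta\Delta\,\max_{[0,\Delta]}|f|. \tag{3}$$

If $f$ is an even polynomial, then by (2) the left side of (3) is $O(\delta^2)$. In general, on a compact interval $[0,l]\subset[0,2\varrho)$, write $f$ as an even polynomial plus a function of supremum at most $\varepsilon$. Apply (3) to the latter, let $\delta\to0$, and then let $\varepsilon\to0$. □

The map $f\mapsto f_k$ is an Abel-type transform of the kind studied by Cormack (1963). We need only the following properties.

**Lemma 2.** *For every profile $f$ and every $k\ge0$,*
$$f_k(r)+f_{k+1}(r)=\frac{4k+2}{r^{2k+2}}\int_0^r t^{2k+1}f_k(t)\,dt. \tag{4}$$
*If $f_k(r)=cr^{2k}$ on $(0,\varrho)$ for a constant $c$, then $f$ is an even polynomial. If $f_0\equiv0$, then $f\equiv0$.*

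**Proof.** For $f(t)=t^{2l}$ we have $f_k(r)=(-1)^k\binom{2l}{l+k}r^{2l}$, and both sides of (4) equal $\frac{2k+1}{l+k+1}f_k(r)$. Uniform approximation on $[0,2r]$ by even polynomials gives (4) in general.

If $f_k=cr^{2k}$, then (4) gives $f_{k+1}=0$, and inductively $f_j=0$ for all $j>k$. So for each $r$, the function $f(2r\sin(t/2))$ is a cosine polynomial on $[0,\pi]$, that is, a polynomial in $\sin^2(t/2)$. Thus $f$ is an even polynomial on every $[0,2r]$, and hence on $[0,2\varrho)$. If $f_0=0$, all the cosine coefficients vanish. □

**Lemma 3.** *Let $u,w$ be continuous on an open interval $J$. Let $D$ be continuous and keep its sign on a neighborhood of the diagonal of $J\times J$. Suppose that, locally uniformly,*
$$D(r,s)=u(r)-2u\!\left(\tfrac{r+s}2\right)+u(s)+w(s)-w(r)+o(|r-s|).$$
*Then $w$ is constant. In particular, if $\xi,\eta$ are continuous and*
$$D(r,s)=\xi(r)+\eta(s)-(\xi+\eta)\!\left(\tfrac{r+s}2\right)+o(|r-s|), \tag{5}$$
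*then $\eta-\xi$ is constant.*

**Proof.** Fix $r_0<r_1$ in $J$. For continuous $v$ and fixed $\alpha$,
$$\frac1h\int_{r_0}^{r_1}\big(v(r+\alpha h)-v(r)\big)\,dr\to\alpha\,\big(v(r_1)-v(r_0)\big)\qquad(h\to0).$$
The contributions of $u$ therefore cancel, and $h^{-1}\int_{r_0}^{r_1}D(r,r+h)\,dr$ tends to $w(r_1)-w(r_0)$. This quotient is $\ge0$ on one side of $h=0$ and $\le0$ on the other, so its limit is zero. For (5), take $u=(\xi+\eta)/2$ and $w=(\eta-\xi)/2$. □

We now describe the designs to be used. They lie in the plane of the first two coordinates, which we identify with the complex plane. Fix $k\ge0$ and an integer $M>2k+m$.

- An *$f$-ring* of radius $r$ consists of the $M$ nodes $re^{i\theta}$ with $\theta\in\frac{2\pi}MZ$, each carrying the profile $f$.
- A *$g$-ring* is defined in the same way, with $\theta\in\frac\pi M+\frac{2\pi}MZ$ and the profile $g$.

An $f$-ring and a $g$-ring are disjoint even when their radii agree. This is what allows them to cross.

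Consider $L$ disjoint rings with radii $r_1,\dots,r_L\in(0,\varrho)$. Let $P\subset R^L$ be the span of the vectors $(r_a^{k+2i})_{a=1}^L$ with $i\ge0$ and $k+2i<m$. For $\gamma\in R^L$, let $c^\gamma$ be the coefficient vector with entry $M^{-1}\gamma_a\cos k\theta$ at the node $r_ae^{i\theta}$ of ring $a$.

**Lemma 4.** *There is an $L\times L$ matrix $T^M$, continuous in the radii, with the following properties.*

*(a) The entry of $Ac^\gamma$ at the node $r_ae^{i\theta}$ of ring $a$ is $(T^M\gamma)_a\cos k\theta$.*

*(b) As $M\to\infty$, $T^M\to T$, where $T_{aa'}$ is $F_k(r_a,r_{a'})$ or $G_k(r_a,r_{a'})$ according to the profile of ring $a'$.*

*(c) If $\gamma\ne0$, $\gamma\perp P$ and $T^M\gamma\in P$, then the design is singular.*

**Proof.** Fix a node of ring $a$ with angle $\theta$, and let $\theta'$ run over ring $a'$, which carries the profile $\psi$. The set of differences $t=\theta'-\theta$ modulo $2\pi$ is independent of the chosen node and invariant under $t\mapsto-t$. The sine terms therefore cancel, and
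$$\frac1M\sum_t\psi(|r_a-r_{a'}e^{it}|)\cos k(\theta+t)=\cos k\theta\cdot\frac1M\sum_t\psi(|r_a-r_{a'}e^{it}|)\cos kt .$$
Let $T^M_{aa'}$ be the Riemann sum on the right, increased by $\lambda/M$ when $a=a'$. This proves (a) and (b).

On the plane, the elements of $\Pi_m$ are combinations of $r^{j+2i}e^{\pm ij\theta}$ with $i,j\ge0$ and $j+2i<m$. Since $M>2k+m$, the sum of $e^{\pm ij\theta}\cos k\theta$ over a ring is zero for $j\ne k$. For $j=k$ it has the same value on every ring. So $\gamma\perp P$ implies $c^\gamma\in V_X$.

The sum of $\cos^2k\theta$ over a ring is $M$ or $M/2$, so $\gamma\neq0$ implies $c^\gamma\ne0$. Finally, $r^{k+2i}\cos k\theta$ is a polynomial of degree $k+2i$, so $T^M\gamma\in P$ implies $Ac^\gamma\in\Pi_m|_X$. □

For $k\ge m$ we have $P=\{0\}$. Call such a $k$ *regular* if there are arbitrarily large $M$ for which $\det T^M\neq0$, at all radii, for each of three designs: one $f$-ring, one $g$-ring, and one ring of each kind.

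**Lemma 5.** *If $k$ and $k+1$ are regular, then $f_k$ and $g_k$ are linearly dependent on $(0,\varrho)$.*

**Proof.** Let $j\in\{k,k+1\}$ and write $v_j=(f_j,g_j)\in R^2$. By Lemma 4(b), each of $f_j$ and $g_j$ keeps its sign on $(0,\varrho)$, and
$$f_j(r)g_j(s)-F_j(r,s)G_j(r,s)$$
keeps its sign on the whole square $(0,\varrho)^2$.

We first show that $v_j$ stays on a fixed line through the origin on each component of $\{v_j\ne0\}$. Let $J$ be a component of $\{f_jg_j\ne0\}$. Near the diagonal of $J\times J$, the function
$$D(r,s)=\log\frac{f_j(r)g_j(s)}{F_j(r,s)G_j(r,s)}$$
is defined and keeps its sign. By Lemma 1 it satisfies (5) with $\xi=\log|f_j|$ and $\eta=\log|g_j|$. Hence $g_j/f_j$ is a nonzero constant on $J$. Both functions then vanish at any endpoint of $J$ in $(0,\varrho)$, so $J$ is a component of $\{v_j\ne0\}$. On any other component of that set, $f_jg_j\equiv0$, and by connectedness $v_j$ stays on one coordinate axis.

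Next we show that $d(r)=\det(v_k(r),v_{k+1}(r))$ vanishes identically. Put $S(r)=\int_0^rt^{2k+1}v_k(t)\,dt$. By (4),
$$r^{2k+2}(v_k+v_{k+1})=(4k+2)S. \tag{6}$$
On a component of $\{d\ne0\}$ we can write $v_k=\alpha_1(r)e_1$ and $v_{k+1}=\alpha_2(r)e_2$, with fixed independent vectors $e_1,e_2$. Differentiating (6) gives
$$(r^{2k+2}\alpha_1)'=(4k+2)r^{2k+1}\alpha_1,\qquad (r^{2k+2}\alpha_2)'=0 .$$
So $\alpha_1$ is a multiple of $r^{2k}$ and $\alpha_2$ is a multiple of $r^{-2k-2}$. Thus $d=Cr^{-2}$ with $C\ne0$ on the component. If its left endpoint is positive, $d$ must vanish there. If it is $0$, $d$ must be bounded near it. Both are impossible, so $d\equiv0$.

Now (6) gives $\det(S',S)=0$, so $S/\|S\|$ is locally constant where $S\ne0$. The coordinates of $S$ are monotone and start from zero, because $f_k$ and $g_k$ keep their signs. Hence $\{S\ne0\}$ is empty or is a single interval. It follows that $S$, and with it $v_k=r^{-2k-1}S'$, takes its values in one line through the origin. □

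We can now prove the rigidity theorem.

**Theorem 1.** *Let $n\ge2$, $0<\varrho\le\infty$ and $\lambda\in R$, and let $f,g$ be compatible profiles.*

*(a) If $m=0$, then $f$ and $g$ are linearly dependent.*

*(b) If $m\ge1$, then $g-f\in E_m$.*

**Proof.** (a) By Lemma 4(c), every $k$ is regular. By Lemma 5, some nontrivial combination $h$ of $f$ and $g$ has $h_0\equiv0$. By Lemma 2, $h=0$.

(b) We shall choose rings for which $P$ is a hyperplane $\gamma^\perp$. Lemma 4(c) then gives $\gamma^{\rm T}T^M\gamma\ne0$ for all large $M$. Consequently $D=\gamma^{\rm T}T\gamma$ keeps its sign on any connected family of such rings on which $\gamma$ varies continuously.

*Step 1: $g-f$ is an even polynomial.* Take $k=m-1$, an $f$-ring of radius $r$, and a $g$-ring of radius $s$. Then $P$ is spanned by $(r^k,s^k)$, and we take $\gamma=(-r^{-k},s^{-k})$. Thus
$$D(r,s)=\frac{f_k(r)}{r^{2k}}+\frac{g_k(s)}{s^{2k}}-\frac{F_k(r,s)+G_k(r,s)}{(rs)^k}$$
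keeps its sign on $(0,\varrho)^2$. Since $rs=(\frac{r+s}2)^2-(\frac{r-s}2)^2$, Lemma 1 gives (5) with $\xi=f_k/r^{2k}$ and $\eta=g_k/r^{2k}$. So $g_k-f_k=cr^{2k}$, and Lemma 2 applies.

*Step 2: its degree is less than $m$.* Suppose that $g-f$ has leading term $\kappa t^{2l}$, with $\kappa\ne0$ and $2l\ge m$. Take $k=0$ and $q=\lceil m/2\rceil$, so that $1\le q\le l$. The function $H=G_0-F_0$ is a polynomial in $r^2$ and $s^2$. By Parseval's identity, its homogeneous part of highest degree is
$$\kappa\sum_{i=0}^l\binom li^2r^{2i}s^{2l-2i}. \tag{7}$$

Use $f$-rings of radii $\rho_1<\dots<\rho_{q-1}$ and $r$, and a $g$-ring of radius $s$. Here $r,s$ range over $J=(\rho_{q-1},\varrho)$, with $\rho_0=0$ if $q=1$. The space $P$ consists of the values of polynomials of degree less than $q$ in the squared radius. It is a hyperplane in $R^{q+1}$.

Put $W(s)=\prod_{i=1}^{q-1}(s^2-\rho_i^2)$. Let $\gamma$ be $(s^2-r^2)W(s)$ times the vector of weights of the divided difference at $\rho_1^2,\dots,\rho_{q-1}^2,r^2,s^2$. Then $\gamma\perp P$, the last entry of $\gamma$ is $1$, and $\gamma$ extends smoothly across $r=s$, with
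$$\gamma=(0,\dots,0,-1,1)+O(|r-s|).$$
Writing $r_a$ for the $q+1$ radii, we have
$$D(r,s)=\sum_{a,a'}\gamma_a\gamma_{a'}F_0(r_a,r_{a'})+\sum_a\gamma_aH(r_a,s).$$

In the first sum, each cross term between $(0,\dots,0,-1,1)$ and the remainder is $O(|r-s|)$ times a difference $F_0(s,r_a)-F_0(r,r_a)$. Such a term is $o(|r-s|)$. By Lemma 1, the first sum is therefore
$$f_0(r)-2f_0\!\left(\tfrac{r+s}2\right)+f_0(s)+o(|r-s|).$$

The second sum is $(s^2-r^2)W(s)K(\rho,r,s)$. Here $K$ is the polynomial obtained by applying the divided difference to $H(\cdot,s)$ as a function of the squared radius. A divided difference of order $q$ of a monomial of degree at least $q$ is a nonzero polynomial in its nodes with nonnegative coefficients. By (7) and $l\ge q$, the polynomial $K(\rho,s,s)$ is therefore not zero.

Fix the $\rho_i$ so that $K(\rho,s,s)$ does not vanish identically in $s$, and let $w$ be a primitive of $2sW(s)K(\rho,s,s)$. The second sum is then $w(s)-w(r)+O(|r-s|^2)$. By Lemma 3, $w$ is constant on $J$, which is a contradiction. □

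For interpolation ($\lambda=0$), the conclusion cannot be improved. When $m=0$, multiplying a profile by a nonzero constant only rescales columns of $A$. When $m\ge1$, adding an element of $E_m$ changes each column by an element of $\Pi_m|_X$. In other words, a free choice between two activations is safe only when the choice has no effect on the interpolant.

For the applications, note that when $\lambda=0$ a profile in a compatible pair cannot be an even polynomial. Otherwise the matrices using only that profile would have bounded rank, and their kernels would meet $V_X$ nontrivially for large $N$.

**Corollary 1.** *Let $n\ge2$ and $\lambda=0$. Let $\phi$ be continuous on $[0,\infty)$ and let $0<b_1<b_2$. If $\phi(\cdot/b_1)$ and $\phi(\cdot/b_2)$ are compatible, then $m=0$ and $\phi(0)=0$. If moreover $\Omega=R^n$, then $\phi(\|x\|)$ is unbounded and not integrable.*

**Proof.** Put $f=\phi(\cdot/b_1)$ and $\vartheta=b_1/b_2<1$. If $m\ge1$, then $f(r)-f(\vartheta r)=p(r)$ for some $p\in E_m$ with $p(0)=0$. Hence $f(r)=f(0)+\sum_{j\ge0}p(\vartheta^jr)$ is an even polynomial, which has been excluded.

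So $m=0$ and $f(\vartheta r)=\kappa f(r)$ with $\kappa\ne0$. Then $\kappa^jf(r)\to f(0)$ for every $r$. Since $f$ is not constant, $|\kappa|<1$ and $f(0)=0$. If $\varrho=\infty$, the identity $f(\vartheta^{-j}r)=\kappa^{-j}f(r)$ gives the last assertion. □

The singular designs found so far lie on a few circles. One might hope that samples which fill the domain behave better. The next theorem shows that this is not enough.

**Theorem 2.** *Let $n\ge2$, $m\ge0$ and $\lambda\in R$. Suppose that no nontrivial linear combination of the profiles $f,g$ is an even polynomial. Then for every finite $Y\subset\Omega$ and every $\varepsilon>0$, there is a singular design with profiles in $\{f,g\}$ that has a node within distance $\varepsilon$ of each point of $Y$.*

**Proof.** By Lemmas 5 and 2, no two consecutive integers $k\ge m$ are both regular. Choose a non-regular $k\geq\max(m,1)$ with $\pi\|y\|/(2k)<\varepsilon$ for all $y\in Y$, and let $M$ be a sufficiently large multiple of $2k$. Lemma 4 gives a design of one or two rings and a nonzero $c=c^\gamma\in V_X$ with $Ac=0$.

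Consider the $k$ hyperplanes of $R^n$ on which $\cos k\theta=0$, where $\theta$ is the polar angle of the first two coordinates. Reflection in any of them preserves each ring and changes the sign of $c$. So $\sum_jc_j\phi_j(\|x-x_j\|)$ vanishes on all these hyperplanes. We may add any nodes on them, with coefficient zero, and the design stays singular.

Every $y\in Y$ can be moved onto one of the hyperplanes by a rotation through an angle of at most $\pi/(2k)$. Adding the rotated points that are not already nodes completes the proof. □

The hypothesis holds for $\phi(\cdot/b_1)$ and $\phi(\cdot/b_2)$, $b_1\ne b_2$, whenever $\phi$ is given near $0$ by a power series with infinitely many nonzero terms. Indeed, a nontrivial combination cancels at most one of those terms. This covers the Gaussian, the multiquadric, the inverse multiquadric and $e^{\pm r}$.

We turn to the classification. When $m\ge1$, the side conditions depend on how each node is normalized, so we allow an arbitrary factor $\omega(b)$.

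**Theorem 3.** *Let $n\ge2$, $\Omega=R^n$, $\lambda=0$ and $m\ge0$. Let $\phi$ be continuous on $[0,\infty)$. Let $B\subset(0,\infty)$ be a set contained in no geometric progression $\{b_0q^j:j\in Z\}$, and let $\omega:B\to R\setminus\{0\}$. The following are equivalent.*

*(a) No design with $N\ge2$ nodes and profiles $\omega(b_j)\phi(\cdot/b_j)$, $b_j\in B$, is singular.*

*(b) For some $c\ne0$ and $p\in E_m$, either*

- *$\phi=cr^\beta+p$, where $0<\beta<2\max(m,1)$ and $\beta$ is not an even integer, or*
- *$\phi=cr^\beta\log r+p$, where $0<\beta<m$ and $\beta$ is an even integer.*

*In addition, if $m\ge1$, then $\omega(b)b^{-\beta}$ is constant on $B$.*

**Proof.** Let $\psi$ be $r^\beta$, or $r^\beta\log r$ with $r^\beta\in E_m$. If $\phi=c\psi+p$ with $p\in E_m$, then
$$\omega(b)\phi(\cdot/b)-c\,\omega(b)b^{-\beta}\psi\in E_m. \tag{8}$$
So (b) implies (a), by (F1) if $m=0$ and by (F2) if $m\ge1$.

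Assume (a). Then $\phi$ is not an even polynomial. By Theorem 1, the finite-dimensional space $U=\operatorname{span}\{\phi\}+E_m$ is invariant under dilation by every ratio of two elements of $B$. The dilations preserving $U$ form a closed subgroup of $(0,\infty)$. By the assumption on $B$ this subgroup is not cyclic, so it is the whole group.

In the variable $\log r$, $U$ is thus a finite-dimensional translation-invariant space of continuous functions. It is therefore the solution space of a linear differential equation with real constant coefficients (Anselone & Korevaar, 1964). The characteristic roots are the exponents occurring in $E_m$ and one further real root $\beta$. Hence $\phi=cr^\beta+p$, or $\phi=cr^\beta\log r+p$ if $\beta$ repeats one of those exponents.

Since $\phi$ is continuous at $0$ and is not an even polynomial, $\beta>0$, and in the first case $\beta$ is not an even integer. If $m\ge1$, then (8) and Theorem 1(b) show that $\omega(b)b^{-\beta}$ is constant. By (8), it remains to find a singular design for the single profile $r^\beta$ when $\beta>2\max(m,1)$.

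*The case $m=0$.* For four nodes, put $u=A_{12}A_{34}$, $v=A_{13}A_{24}$ and $w=A_{14}A_{23}$. Then
$$\det A=u^2+v^2+w^2-2(uv+vw+wu).$$
For an equilateral triangle with its center, $u=v=w$ and $\det A<0$. For the unit square, $\det A=2^\beta(2^\beta-4)>0$. Quadruples of distinct points form a connected set, so some quadruple is singular.

*The case $m\ge1$.* A design is now singular exactly when the form $Q(c)=\sum c_ic_j\|x_i-x_j\|^\beta$ is degenerate on $V_X$. Let $N=\dim\Pi_m+2$. The non-unisolvent $N$-tuples lie in the projection of
$$\{(p,X):p\in\Pi_m,\ \|p\|=1,\ p|_X=0\},$$
where $\|p\|$ is the Euclidean norm of the coefficients. This is a semialgebraic set of dimension at most $(N-3)+N(n-1)=Nn-3$. The tuples with a repeated point have codimension $n\ge2$. Hence the unisolvent tuples of distinct points form a connected set, on which $V_X$ is a continuously varying plane.

By completion (Section 2), it suffices to give two sets with $\dim V_X=2$, one on which $Q$ has determinant $\ge0$ and one on which it has negative determinant.

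For a regular $(2m+1)$-gon, $V_X$ is spanned by $\cos m\theta$ and $\sin m\theta$. By rotational symmetry, $Q$ is a multiple of the Euclidean form on this plane, so its determinant is $\ge0$.

For the collinear points $0,\delta,\dots,m\delta,1$, a basis of $V_X$ consists of the divided differences $\nu_1$ at the first $m+1$ points and $\nu_2$ at the last $m+1$ points. By the Hermite–Genocchi formula, $\nu_a(h)=\frac1{m!}\int h^{(m)}d\mu_a$ for probability measures $\mu_a$ on $[0,1]$. Since $\beta>2m$,
$$Q(\nu_a,\nu_{a'})=C\iint|s-t|^{\beta-2m}\,d\mu_a(s)\,d\mu_{a'}(t),$$
with $C\ne0$ independent of $\delta$. As $\delta\to0$, $\mu_1$ tends weakly to the unit mass at $0$, and $\mu_2$ tends weakly to $m(1-t)^{m-1}dt$. So $Q(\nu_1,\nu_1)\to0$, $Q(\nu_2,\nu_2)$ stays bounded, and $Q(\nu_1,\nu_2)$ has a nonzero limit. The determinant is negative for small $\delta$. □

For the standard network ($m=0$, $\omega=1$), the theorem leaves only the powers $cr^\beta$ with $0<\beta<2$. This is already so for $B=\{1,2,3\}$ or $B=[1,1+\varepsilon]$. Note also that the thin-plate spline $r^2\log r$ with its usual linear part ($m=2$) fails under every normalization. With a quadratic part and $\omega(b)=b^2$, it succeeds.

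## 4. Examples

In this section $m=0$, $\lambda=0$ and $N\ge2$. All calculations are exact.

### 4.1. One-dimensional example

The hypothesis $n\ge2$ is needed. Let $\phi(r)=1+r$, let $x_1<\dots<x_N$ be real, and put $D=[|x_i-x_j|]$. This matrix is nonsingular by (F1). Its first and last columns add up to $(x_N-x_1)\mathbf 1$, where $\mathbf 1$ is the vector of ones. Multiplying column $j$ of (1) by $b_j$ gives $D+\mathbf 1b^{\rm T}$, and
$$\det(D+\mathbf 1b^{\rm T})=\Big(1+\frac{b_1+b_N}{x_N-x_1}\Big)\det D\ne0 .$$
So on the line this non-homogeneous activation interpolates with arbitrary spreads.

### 4.2. Multi-dimensional examples

*The two activations of Liao et al.* Let $\phi=e^{-r}$. Give spread $1$ to the vertices of an equilateral triangle of circumradius $\rho$, and spread $b$ to its center. On symmetric coefficient vectors, the determinant is
$$1+2e^{-\sqrt3\rho}-3e^{-(1+1/b)\rho}.$$
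If $b>3+2\sqrt3$, this is negative for small $\rho$ and positive for large $\rho$, so four nodes suffice for singularity. By Corollary 1, every $b\ne1$ gives a singular design in every ball, if more nodes are allowed.

For $\phi=e^{r}$, even a common spread fails. On a square of side $s$, the alternating vector has eigenvalue $1-2e^s+e^{\sqrt2s}$, which changes sign on $(0,\infty)$. At its zero, the network centered at the four samples cannot fit the XOR pattern.

*Continuity is needed.* Let $\phi(0)=1/2$, $\phi=1$ on $(0,1]$, and $\phi=0$ on $(1,\infty)$. Then (1) is $I/2$ plus an integer matrix. It is nonsingular for all spreads, because $-1/2$ is not an algebraic integer. So continuity in Theorem 3 cannot be relaxed to boundedness and continuity almost everywhere.

*The condition on $B$ is needed.* For $q>1$ and $0<\beta<2$, let
$$\phi(r)=\sum_{j\in Z}q^{j\beta}\big(1-\exp(-q^{-2j}r^2)\big).$$
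This function satisfies the hypothesis of (F1), and $\phi(qr)=q^\beta\phi(r)$. It therefore interpolates with arbitrary spreads from $\{b_0q^j:j\in Z\}$. It is not a power: $r^{-\beta}\phi(r)$ is periodic in $\log r$, and its Fourier coefficient at the frequency $\zeta=2\pi/\log q$ is $-\Gamma(-(\beta+i\zeta)/2)/(2\log q)\ne0$.

## 5. Conclusion

Universal approximation asks almost nothing of a continuous radial activation. Guaranteed interpolation with freely chosen spreads, in two or more dimensions, determines it almost completely. The standard network must use $cr^\beta$ with $0<\beta<2$, and a network with a polynomial part must use one of the splines in Theorem 3. In each case the spreads have no effect on the interpolant.

These results concern guarantees over all designs, and they do not estimate how often nearly singular matrices occur in practice. They show that, for any other continuous radial activation, a guarantee covering an interval of spreads must restrict the samples or tie the spreads to them. We do not know whether Theorem 1 extends to all continuous non-radial activations.
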